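# Concave Paths of Admissible Points

Claude

*Autonomous unpublished manuscript*

## Abstract

We examine how one can travel among the admissible (Pareto-optimal) points of a closed convex set $X\subseteq R^n$ ordered by a closed pointed convex cone. We

(i) prove that any two admissible points are joined, within the closure of the admissible set, by a path along which all criteria are concave at once, and show by example that the closure cannot be omitted, and

(ii) deduce that any two admissible points are joined by a path of finite length within the admissible set itself, whether or not that set is closed. For the Pareto order and $X\subseteq[0,1]^k$, the infimum of the $\ell_1$ lengths is at most $2k-2$, which is best possible.

For an unbounded pointed polyhedron of dimension $n$ with $m$ facets, the path between two vertices revisits no facet and consists of at most $m-n$ segments, each in a bounded face. The graph diameter of the polyhedron is therefore at most $m-n$ times the largest graph diameter of its bounded faces.

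## 1. INTRODUCTION

A decision maker who exchanges one compromise for another may wish to do so gradually, without passing through dominated alternatives. Bitran and Magnanti [1] proved that the admissible points of a closed convex set are connected under mild hypotheses. They interpreted this as a justification for searching by local movements among efficient points, and asked whether optimization algorithms could confine themselves to these points.

Connectedness says little about what such a search involves. The usual route between two admissible points, obtained by interpolating the weights that support them, can be infinitely long with only three criteria (Example 3.2). Is there always a short route? Must a criterion rise and fall many times along the way? In a linear problem, how many faces must be crossed?

This paper answers these questions by means of one structural property. When the admissible set is closed, any two of its points are joined within it by a path along which *every criterion is a concave function of time*. Each criterion, and each nonnegative combination of criteria, therefore has a single peak. Such paths characterize compact admissible sets much as line segments characterize convex sets.

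Section 2 fixes notation. Section 3 proves the existence of concave paths and derives length bounds that hold even when the admissible set is not closed. Section 4 treats polyhedra. Klee and Walkup [2] showed that the Hirsch bound $m-n$ fails for edge paths on unbounded polyhedra. We show that it holds, together with the non-revisiting property, when a step may cross any bounded face. Consequently, the worst-case graph diameter of pointed polyhedra exceeds that of polytopes by a factor of at most $m-n$, a comparison that we have not seen elsewhere. Section 5 discusses applications and limitations. An appendix shows that a nonclosed admissible set need not contain a concave path between two given points.

Earlier work on this structure is mainly topological. Following the density theorem of Arrow, Barankin and Blackwell [3], connectedness, contractibility or arcwise connectedness was established by Peleg [4], Naccache [5], Luc [6], and Makarov and Rachkovski [7]. More recently, Hieu [8] proved connectedness of weak solution sets of convex polynomial problems, and Balla, Joswig and Weis [9] proved collapsibility of the bounded complexes dual to regular subdivisions. These statements do not bound the length or oscillation of a path.

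Two precedents come from metric geometry. Liberman's lemma [10] gives concavity of suitable height functions along geodesics of a convex surface. It concerns the whole surface, which in our setting includes dominated points. Closest to our theorem is the work of Descombes and Lang [11]. Their convex geodesics give the result for the injective hull of a finite metric space, which is the set of minimal points of a polyhedron $\{x:x_i+x_j\ge d_{ij}\}$. Like them, we pass to a limit of chains of midpoints. Their construction rests on a nonexpansiveness property that we do not assume, and we use a fixed point argument in its place. We also borrow the idea of retracting onto the efficient set [4] and Henig's enlargement of the preference cone [12].

For edge paths on polytopes, Todd [13] disproved the monotone Hirsch bound and Santos [14] the undirected one. Adiprasito and Benedetti [15] used geodesics to obtain non-revisiting paths in normal flag complexes. General diameter bounds appear in [16], [17] and [18]. Eppstein and Löffler [19] bounded the number of vertices of polyhedra whose bounded faces have small dimension.

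## 2. PRELIMINARIES

Unless stated otherwise, $X\subseteq R^n$ is closed and convex, and $P\neq\{0\}$ is a closed convex cone that is pointed, meaning $P\cap(-P)=\{0\}$. A point $x\in X$ is *admissible* if $X\cap(x+P)=\{x\}$. We write $A(X)$ for the set of these points and put

$$P^+=\{\lambda:\lambda\cdot p\ge0\text{ for all }p\in P\},\qquad P_s^+=\{\lambda:\lambda\cdot p>0\text{ for all nonzero }p\in P\}.$$

The set $P_s^+$ is the interior of $P^+$ and is nonempty. A point is *strictly admissible* if it maximizes $\lambda\cdot x$ over $X$ for some $\lambda\in P_s^+$. These points form the set $A^s(X)$.

Let $RC(X)$ denote the recession cone of $X$. Besides standard convex analysis [20], we use three facts from [1, Section 2, Proposition 3.1 and Corollary 3.1]:

- **(F1)** Every admissible point maximizes $\lambda\cdot x$ over $X$ for some nonzero $\lambda\in P^+$.
- **(F2)** If $A(X)\ne\emptyset$, then $P\cap RC(X)=\{0\}$.
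- **(F3)** $A^s(X)\subseteq A(X)\subseteq\operatorname{cl}A^s(X)$.

For $a,b\in A(X)$, let $[a,b]$ be the segment joining them, and set

$$K(a,b)=X\cap([a,b]+P).$$

By (F2), this convex set is compact. Any point of $X$ that dominates one of its points also belongs to it, so $A(K(a,b))\subseteq A(X)$. Note that $K(a,a)=\{a\}$.

**Definition 2.1.** A continuous path $y:[0,1]\to R^n$ is *$P$-concave* if

$$y((1-\theta)s+\theta t)\in(1-\theta)y(s)+\theta y(t)+P\qquad\text{for all }s,t,\theta\in[0,1].$$

Equivalently, $\lambda\cdot y$ is concave for every $\lambda\in P^+$. For $P=R^k_+$, this means that each coordinate of $y$ is concave.

Concavity controls length by a bound that does not involve the dimension.

**Lemma 2.1.** *Let $\|\cdot\|$ be a norm, and let $\lambda$ satisfy $\lambda\cdot p\ge\|p\|$ for all $p\in P$. A $P$-concave path $y$ from $a$ to $b$ has length at most*

$$\|b-a\|+4\Big(\max_t\lambda\cdot y(t)-\lambda\cdot\frac{a+b}{2}\Big).$$

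**Proof:** Since $P^+$ spans $R^n$, the coordinates of $y$ are differences of continuous concave functions. Thus $y$ is absolutely continuous. Put $\varphi=\lambda\cdot y$. At points of differentiability $s<t$ we have $y'(s)-y'(t)\in P$, so

$$\|y'(s)-y'(t)\|\le\varphi'(s)-\varphi'(t).$$

Since $b-a=\int_0^1y'(s)\,ds$,

$$\int_0^1\|y'(t)-(b-a)\|\,dt\le2\iint_{s<t}\big(\varphi'(s)-\varphi'(t)\big)\,ds\,dt=2\int_0^1(1-2s)\varphi'(s)\,ds.$$

Integration by parts turns the last expression into $4\int_0^1\varphi-2\varphi(0)-2\varphi(1)$. ■

## 3. PATHS IN CONVEX SETS

### 3.1 Existence

Suppose we replace each point of $[a,b]$ by an admissible point that dominates it. The resulting points may jump or oscillate. We instead require each point of a finite chain to dominate the average of its two *neighbors*, and solve for the whole chain at once.

**Lemma 3.1.** *Let $K$ be compact and convex, let $y_0,y_N\in K$, and let $N\ge2$. There are points $y_1,\dots,y_{N-1}\in\operatorname{cl}A(K)$ such that*

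$$y_j-\tfrac12(y_{j-1}+y_{j+1})\in P\qquad(0<j<N).\tag{3.1}$$

**Proof:** Let $|\cdot|$ be the Euclidean norm. Choose $\lambda$ with $\lambda\cdot p\ge|p|$ on $P$, and $\delta>0$ with $2\delta|y|<1$ on $K$. The function $\psi(y)=\lambda\cdot y-\delta|y|^2$ is strictly concave. Moreover, $\psi(y+p)>\psi(y)$ whenever $y,y+p\in K$ and $0\ne p\in P$.

For $\varepsilon>0$ and $x\in K$, let $\pi_\varepsilon(x)$ solve

$$\max\{\psi(y)-\varepsilon^{-1}\operatorname{dist}(y,x+P):y\in K\}.$$

The objective is jointly continuous and strictly concave in $y$. Its maximizer is therefore unique and depends continuously on $x$. Adding an element of $P$ to $y$ cannot increase its distance from $x+P$, so $\pi_\varepsilon(x)\in A(K)$. Comparison with $y=x$ gives

$$\operatorname{dist}(\pi_\varepsilon(x)-x,P)\le\varepsilon\big(\max_K\psi-\min_K\psi\big).\tag{3.2}$$

Brouwer's theorem, applied on $K^{N-1}$, gives a solution of

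$$y_j=\pi_\varepsilon\big(\tfrac12(y_{j-1}+y_{j+1})\big)\qquad(0<j<N).$$

Take a convergent sequence of such solutions as $\varepsilon\to0$. Its limit consists of points of $\operatorname{cl}A(K)$ and satisfies (3.1) by (3.2). ■

**Theorem 3.1.** *Let $X$ be closed and convex, and let $P$ be a closed pointed convex cone. Any two points $a,b\in A(X)$ are joined by a $P$-concave path in $K(a,b)\cap\operatorname{cl}A(X)$. In particular, if $A(X)$ is closed, every point of the path is admissible.*

**Proof:** Apply Lemma 3.1 to $K=K(a,b)$, with $y_0=a$ and $y_N=b$. Let $y^N:[0,1]\to K$ be the piecewise linear path with $y^N(j/N)=y_j$. By (3.1), the function $\lambda\cdot y^N$ is concave for every $\lambda\in P^+$.

Uniformly bounded concave functions on $[0,1]$ have a common Lipschitz constant on each compact subinterval of $(0,1)$. Since $P^+$ contains a basis of $R^n$, the same holds for the paths $y^N$. A subsequence therefore converges, uniformly on these subintervals, to a continuous map $y:(0,1)\to K$. For fixed $0<t<1$, the point $y^N(t)$ is within $O(1/N)$ of an interior node of its chain. Hence $y(t)\in\operatorname{cl}A(K)\subseteq\operatorname{cl}A(X)$.

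Put $y(0)=a$ and $y(1)=b$. The inclusion in Definition 2.1 passes to pointwise limits, so it holds on all of $[0,1]$.

It remains to prove continuity at the endpoints. Bounded concave functions have one-sided limits, so $y(0+)$ exists, and it belongs to $X$. Letting $t\to0$ in

$$y(t)\in(1-t)a+tb+P$$

gives $y(0+)\in a+P$. Since $a$ is admissible, $y(0+)=a$. The same argument applies at $b$. ■

The theorem yields a description of compact admissible sets that makes no reference to the underlying set of alternatives.

**Corollary 3.1.** *A nonempty compact set $E$ is the admissible set of some closed convex set if and only if*

*(i) no point of $E$ dominates another, and*

*(ii) any two points of $E$ are joined by a $P$-concave path in $E$.*

**Proof:** Necessity follows from Theorem 3.1. Conversely, (ii) implies that $E-P$ is convex, so it contains $X=\operatorname{conv}E$. Every point of $X\setminus E$ is thus dominated by a point of $E$. A point of $E$ dominated in $X$ would be dominated in $E$ as well, contrary to (i). Hence $A(X)=E$. ■

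**Remark 3.1.** If $X$ is a polyhedron, then $A(X)$ is a union of faces and is closed. In this case $P$ may be any pointed convex cone containing $0$, closed or not. Indeed, all relative interior points of a face have the same feasible directions. For each face whose relative interior is dominated, select one nonzero feasible direction in $P$. These finitely many vectors, together with any one nonzero vector of $P$, generate a closed subcone with the same admissible set. Apply Theorem 3.1 to that subcone. This covers efficient decisions in linear vector maximization.

The admissible outcomes also form a closed set when continuous, strictly concave criteria $f_1,\dots,f_k$ are maximized over a compact convex set $Z$. Take $X=f(Z)-R^k_+$. Efficient and weakly efficient decisions coincide, so they form a compact set, on which $f$ is one-to-one. Any two are therefore joined by a continuous path $z(t)$ of efficient decisions with every $f_i(z(t))$ concave.

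Appendix A shows that the closure in Theorem 3.1 is needed in general. The next example shows that the interval cannot be replaced by a triangle, even for a polytope.

**Example 3.1.** Let $P=R^3_+$ and

$$X=\{x:x_i\ge-1\text{ for all }i,\quad x_i+x_j\le0\text{ for }i\ne j\}.$$

Then $A(X)$ consists of the three segments from $0$ to

$$a_1=(1,-1,-1),\qquad a_2=(-1,1,-1),\qquad a_3=(-1,-1,1).$$

Suppose that a map $y$ with concave coordinates sends a triangle into $A(X)$ and its vertices $v_i$ to $a_i$. Let $m_{ij}$ be the midpoints of its sides. The only admissible point dominating $(a_i+a_j)/2$ is $0$, so $y(m_{ij})=0$. At $q=(m_{12}+m_{13})/2$, concavity gives $y(q)\ge0$, and so $y(q)=0$. But $q=(v_1+m_{23})/2$ as well, which gives $y_1(q)\ge1/2$.

### 3.2 Strictly Admissible Points

For strictly admissible endpoints we can dispense with closedness, provided that we give up concavity for weights arbitrarily near the boundary of $P^+$.

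**Theorem 3.2.** *Let $\Gamma$ be a closed convex cone with $\Gamma\setminus\{0\}\subseteq P_s^+$. Suppose that $a$ and $b$ each maximize over $X$ some weight in the interior of $\Gamma$. Then they are joined by a path $y$ in $A^s(X)\cap([a,b]+\Gamma^+)$ such that $\lambda\cdot y$ is concave for every $\lambda\in\Gamma$.*

**Proof:** The cone $C=\Gamma^+$ is closed and pointed, contains $P$, and satisfies $C^+=\Gamma$. Both $a$ and $b$ are admissible with respect to $C$. Apply Theorem 3.1 to this cone.

By (F1), each $C$-admissible point maximizes a unit vector of $\Gamma$ over $X$. By compactness of the unit sphere, so does each limit of such points. Every point of the path therefore belongs to $A^s(X)$. ■

The cones

$$\Gamma_l=\{\lambda:\lambda\cdot p\ge|\lambda|\,|p|/l\text{ for all }p\in P\},\qquad l=1,2,\dots,$$

increase, and their interiors cover $P_s^+$. Thus Theorem 3.2 applies to any two strictly admissible points, with $\Gamma=\Gamma_l$ for all large $l$. The cones $C_l=\Gamma_l^+$ decrease and have intersection $P$.

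### 3.3 Length

Fix a norm. For $a,b\in A(X)$, let $\rho(a,b)$ be the infimum of the lengths of paths from $a$ to $b$ that are strictly admissible except possibly at their endpoints. All such paths lie in $A(X)$.

**Theorem 3.3.** *Let $X$ be closed and convex, let $P$ be a closed pointed convex cone, and choose $\lambda$ with $\lambda\cdot p\ge\|p\|$ on $P$. For all $a,b\in A(X)$,*

$$\rho(a,b)\le\|b-a\|+4\Big(\max_{x\in K(a,b)}\lambda\cdot x-\lambda\cdot\frac{a+b}{2}\Big).\tag{3.3}$$

*In particular, any two admissible points are joined by an admissible path of finite length.*

**Proof:** Let $M$ be the maximum in (3.3), and let $\beta(a,b)$ be the whole right side. With $B$ the closed unit ball, put

$$K_l=X\cap([a,b]+l^{-1}B+C_l).$$

These closed convex sets decrease to the compact set $K(a,b)$. For each $\eta>0$, they eventually miss the compact set of points at distance exactly $\eta$ from $K(a,b)$. By convexity they then lie within distance $\eta$ of $K(a,b)$.

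Given $\eta>0$, we can therefore choose $l$ so large that

$$\lambda\cdot x\le M+\eta\ \text{ on }K_l,\qquad(1+\eta)\lambda\cdot p\ge\|p\|\ \text{ on }C_l.$$

The second condition is possible because the cones $C_l$ decrease to $P$ and the unit sphere is compact.

Let $a',b'\in A^s(X)$ be within $1/l$ of $a,b$, respectively. Apply Theorem 3.2 with $\Gamma_{l'}$, where $l'\ge l$ is sufficiently large. The resulting path lies in $K_l$. By Lemma 2.1, applied to $C_{l'}$,

$$\rho(a',b')\le\|b'-a'\|+4(1+\eta)\Big(M+\eta-\lambda\cdot\frac{a'+b'}{2}\Big).$$

It follows that

$$\limsup_{\substack{a'\to a,\ b'\to b\\ a',b'\in A^s(X)}}\rho(a',b')\le\beta(a,b).\tag{3.4}$$

Now $\beta(a,a)=0$. By (F3) and (3.4), for any $\varepsilon>0$ there are strictly admissible points $a_j\to a$ with $\rho(a_j,a_{j+1})<2^{-j}\varepsilon$. Concatenate paths realizing these inequalities and add the endpoint $a$. This gives a path of length at most $\varepsilon$ from $a_1$ to $a$, strictly admissible except possibly at $a$. It is continuous at $a$ because $a_j\to a$ and the lengths of its pieces tend to zero.

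Do the same at $b$. Then $\rho(a,b)\le\rho(a_1,b_1)+2\varepsilon$, where $a_1$ and $b_1$ are within $\varepsilon$ of $a$ and $b$. Letting $\varepsilon\to0$ and using (3.4) proves (3.3). ■

For the Pareto order we can identify the exact worst case.

**Theorem 3.4.** *Let $P=R_+^k$ with $k\ge2$, let $X\subseteq[0,1]^k$ be closed and convex, and use the $\ell_1$ norm. Then*

$$\rho(a,b)\le2k-2\qquad\text{for all }a,b\in A(X).$$

*For every $k$, equality occurs for a triangle $X$.*

**Proof:** The last proof joins every admissible point to $A^s(X)$ by an arbitrarily short path. We may therefore assume that $a$ and $b$ are distinct and strictly admissible.

Define $T$ by $(Tx)_i=x_i+\eta\sum_jx_j$, and let $\Gamma$ be the cone generated by the rows of $T$. For small $\eta>0$, Theorem 3.2 gives a path $y$ such that $q=Ty$ has concave coordinates. Their values lie in $[0,1+k\eta]$.

We claim that some coordinate of $q$ is strictly decreasing. Otherwise, concavity gives $q(t)\ge q(0)$ for all small $t$. Since $a$ is admissible for $\Gamma^+$, the path is then constant near $0$. Concavity now gives $q(1)\le q(0)$, which contradicts the admissibility of $b\ne a$ for $\Gamma^+$. By reversing time, we see that another coordinate is strictly increasing.

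These two coordinates each have variation at most $1+k\eta$. Every other coordinate has variation at most twice that amount. Hence $y$ has length at most

$$\|T^{-1}\|(2k-2)(1+k\eta).$$

Let $\eta\to0$.

For equality, take the triangle with vertices

$$a=(0,1,0,\dots,0),\qquad c=(\tfrac12,\tfrac12,1,\dots,1),\qquad b=(1,0,0,\dots,0),$$

which degenerates to a segment when $k=2$. Its admissible set is the arc $[a,c]\cup[c,b]$, of length $2k-2$. ■

The connectedness proof in [1] moves the weight along a segment. That construction cannot supply a length bound.

**Example 3.2.** Let $P=R^3_+$, and choose independent positive weights $\lambda^0,\lambda^1$. Complete $\xi_1=\lambda^0\cdot x$ and $\xi_2=\lambda^1\cdot x$ to a linear coordinate system. Let $X$ be the convex hull of the curve

$$\xi=(\cos\theta,\sin\theta,g(\theta)),\qquad0\le\theta\le\pi/2,$$

where $g$ is continuous and has unbounded variation. Each weight $(1-t)\lambda^0+t\lambda^1$, $0\le t\le1$, has a unique maximizer. These maximizers trace the entire curve, whose length is infinite.

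## 4. PATHS IN POLYHEDRA

### 4.1 A Hirsch Bound

Let $Y\subseteq R^n$ be an unbounded $n$-dimensional polyhedron with $m$ facets. Assume that it is pointed, that is, contains no line, and take $P=-RC(Y)$. An important instance is $Y=X-P$, where $X$ is a polytope and $P$ is the nonnegative orthant. In that case $A(Y)=A(X)$.

**Lemma 4.1.** *The set $A(Y)$ is the union of the bounded faces of $Y$. Each nonempty bounded face is the set of maximizers of a weight in $P_s^+$.*

**Proof:** Let $x$ be in the relative interior of a face $F$, and let $\lambda$ have $F$ as its set of maximizers. Suppose that $F$ is bounded and $0\ne p\in P$. Then $x-sp\in Y\setminus F$ for large $s$, so $\lambda\cdot p>0$. Thus $\lambda\in P_s^+$ and $F\subseteq A(Y)$.

If $F$ is unbounded, it has a recession direction $-p$ with $0\ne p\in P$. Then $x+sp\in F$ for small $s>0$, so $x$ is dominated. ■

**Theorem 4.1.** *Let $a$ and $b$ be vertices of an unbounded pointed $n$-dimensional polyhedron $Y$ with $m$ facets. There is a polygonal path from $a$ to $b$ such that*

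*(i) once it leaves a face of $Y$, it never returns to that face;*

*(ii) it consists of at most $m-n$ segments, each contained in a bounded face; and*

*(iii) every linear function that attains its maximum over $Y$ at $b$ is nondecreasing along it.*

**Proof:** By Lemma 4.1, the set $A(Y)$ is closed. Theorem 3.1 therefore gives a $P$-concave path $y$ through bounded faces.

A linear function bounded above on $Y$ belongs to $P^+$ and is thus concave along $y$. The times at which it equals its maximum over $Y$ form a closed interval, possibly empty. This proves (i). A concave function on $[0,1]$ that is maximal at $1$ is nondecreasing, which proves (iii).

Let $t_1<\dots<t_r$ be the distinct positive times at which the path meets some facet for the first time, and put $t_0=0$. The vertex $a$ lies on at least $n$ facets, so $r\le m-n$.

Let $F(t)$ be the smallest face containing $y(t)$. It is bounded. On $[t_{j-1},t_j)$ no facet is entered, by (i), so the faces $F(t)$ increase with $t$. The largest of them contains $y([t_{j-1},t_j])$. By Lemma 4.1, some $\lambda\in P_s^+$ is constant on this part of the path. For $s,t\in[t_{j-1},t_j]$, the vector

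$$y((1-\theta)s+\theta t)-(1-\theta)y(s)-\theta y(t)$$

belongs to $P$ and is annihilated by $\lambda$. It must be zero. Thus $y$ is affine on this interval.

Finally, no facet is entered after $t_r$. Hence $F(t)\subseteq F(1)=\{b\}$ for $t\ge t_r$, and there are at most $r$ segments. ■

The bound in (ii) is sharp whenever $m\ge n\ge2$. An unbounded pointed polygon with $m-n+2$ sides has an arc of $m-n$ bounded edges. Its product with $R_+^{n-2}$ has $m$ facets and the same bounded faces.

Nor can the segments be required to be edges. The polyhedron of Klee and Walkup [2] has dimension four, eight facets and graph diameter five.

### 4.2 Edge Paths

The theorem nevertheless controls edge paths. Let $\Delta(n,m)$ be the largest graph diameter of a polytope with dimension at most $n$ and at most $m$ facets.

**Corollary 4.1.** *For $Y$ as in Theorem 4.1, let $D$ be the largest graph diameter of a bounded face. Then the graph diameter of $Y$ is at most*

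$$(m-n)D\le(m-n)\,\Delta(n-1,m-1).$$

**Proof:** Theorem 4.1 gives a chain of at most $m-n$ bounded faces leading from one vertex to the other. Consecutive faces intersect, so they share a vertex. Each face can be crossed in at most $D$ edges. Since $Y$ is unbounded, these faces are proper, and the second inequality follows. ■

Thus a polynomial diameter bound holds for all pointed polyhedra if and only if one holds for all polytopes. Merely truncating $Y$ would not prove this, since a short path in the truncated polytope might use the new facet.

The corollary also removes the ambient dimension from the exponents in the standard bounds. Suppose that the bounded faces of $Y$ have dimension at most $d$, where $d\ge3$. A face of dimension $e$ has at most $m-n+e$ facets. An $e$-polytope with $f$ facets has diameter at most $(f-e)^{\log_2e}$, by Todd's refinement [17] of the Kalai–Kleitman bound [16]. For $e\ge3$ its diameter is also at most $2^{e-3}f$, by Larman [18]. Therefore the graph diameter of $Y$ is at most

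$$\min\big\{(m-n)^{1+\log_2d},\ 2^{d-3}m(m-n)\big\}.$$

There is also a consequence for ordinary linear programs.

**Corollary 4.2.** *Let $Q\subseteq R^n$ be an $n$-dimensional polytope with $m$ facets. Any two vertices satisfying $c\cdot x>\gamma$ are joined by a path of at most $(m-n)\Delta(n,m)$ edges on which $c\cdot x>\gamma$ throughout.*

**Proof:** Intersect the cone $\{(sx,s):x\in Q,\ s\ge0\}$ with the hyperplane $\{(z,s):c\cdot z-\gamma s=1\}$. The result is a pointed $n$-dimensional polyhedron with at most $m$ facets. Its bounded faces correspond, preserving dimension and inclusion, to the faces of $Q$ contained in $\{c\cdot x>\gamma\}$. If it is bounded, the conclusion is immediate. Otherwise apply Corollary 4.1. ■

## 5. DISCUSSION

We return to the suggestion in [1] that a monotone objective might be optimized without leaving the admissible set. Suppose that $A(X)$ is closed and that $h$ is quasiconcave and nondecreasing with respect to $P$. Let $b\in A(X)$ maximize $h$. Along a concave path to $b$, the point $y(t)$ equals or dominates a convex combination of $y(s)$ and $b$ whenever $s<t$. Hence $h(y(t))\ge h(y(s))$. From every admissible starting point, one admissible path of controlled length is therefore nondecreasing for all such objectives simultaneously.

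This is an existence statement. Our proof uses Brouwer's theorem, assumes that the destination is known, and gives no pivot rule. Also, the number $m$ in Section 4 counts the facets of $X-P$, which can greatly exceed the number of constraints defining $X$. We do not know whether the path of Theorem 4.1 can be computed in polynomial time.

The freedom to use a cone with empty interior gives another application. Let a polyhedron $X\subseteq R\times R^k$ describe the outcomes available at each level of a budget, and take $P=\{0\}\times R^k_+$. The budget is affine along any $P$-concave path. Prescribed efficient outcomes at two different budgets can therefore be interpolated by efficient outcomes at all intermediate budgets, with every criterion concave in the budget. This is a one-parameter form of the concavity property studied by Myerson [21].

Two questions about nonclosed admissible sets remain. The example below uses seventeen criteria, and we have not determined the least possible number. We also do not know whether admissible paths always exist if concavity is weakened to quasiconcavity of each criterion.

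## 6. APPENDIX A

We show that $\operatorname{cl}A(X)$ cannot be replaced by $A(X)$ in Theorem 3.1.

**Proposition A.1.** *For $P=R_+^{17}$, there is a closed convex set $X$ with two admissible points that are not joined by any $P$-concave path in $A(X)$.*

We first construct three criteria for which every segment from a fixed starting point to an efficient point ends by decreasing some criterion. We then add criteria that force a concave admissible path to follow such a segment and return along it.

Let $Z=[-2,2]^2\times[1,4]$, write $z=(u,v,w)$, and put $z^0=(2,-2,4)$. Define concave functions

$$f_0=-\frac{u^2}{w}-v^2,\qquad f_1=f_0+u+v-v^2,\qquad f_2=f_0+u+0.9v-(w-1)^2.$$

**Lemma A.1.** *If $z$ is efficient for $f=(f_0,f_1,f_2)$ on $Z$, then no other point of $Z$ has the same outcome. Moreover, at least one of the numbers $d_i=\nabla f_i(z)\cdot(z-z^0)$ is negative.*

**Proof:** By (F1), the point $z$ maximizes

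$$(1-\sigma)f_0+\alpha f_1+\gamma f_2,\qquad\text{where }\alpha,\gamma\ge0\text{ and }\sigma=\alpha+\gamma\le1.$$

If $\sigma=0$, then $u=v=0$, and efficiency forces $w=1$. If $\sigma>0$, the unique maximizer is given by

$$u=\frac{\sigma w}{2},\qquad v=\frac{\alpha+0.9\gamma}{2(1+\alpha)},\qquad w=\min\Big\{4,\ 1+\frac{\sigma^2}{8\gamma}\Big\},$$

with $w=4$ when $\gamma=0$. This proves the first assertion.

In each case the gradient of the weighted sum vanishes at $z$, except possibly for its last component when $w=4$. Hence

$$(1-\sigma)d_0+\alpha d_1+\gamma d_2=0.$$

Suppose that all $d_i\ge0$. Then every $d_i$ with positive weight is zero. Direct calculation gives

$$d_1-d_0=u-v(3+2v),\tag{A.1}$$

$$d_2-d_1=(2v-0.1)(v+2)+2(w-1)(4-w).\tag{A.2}$$

If $\sigma=0$, then $d_0=d_1=0$ and $d_2=-0.2$, a contradiction.

If $\gamma=0<\alpha$, then $u=2\alpha$ and $0<v\le\min\{\alpha/2,1/4\}$. Thus (A.1) is positive, although $d_1=0\le d_0$.

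Finally, let $\gamma>0$. Then $d_2=0\le d_1$, so (A.2) gives $2v\le0.1$. Since $2v\ge0.9\sigma/(1+\sigma)$, we obtain $\sigma\le1/8$. Consequently $d_0=0$ and $0.8\sigma\le2v\le\sigma$. Equation (A.1) now gives

$$w\ge\frac{2v}{\sigma}(3+2v)\ge2.4,$$

with equality in the first inequality when $d_1=0$. If $\alpha=0$, then $w=1+\gamma/8<2.4$, which is impossible. Hence $\alpha>0$, so $d_1=0$ and $w\le3.1$. For $2.4\le w\le3.1$ the right side of (A.2) is positive, contradicting $d_1=d_2=0$. ■

**Proof of Proposition A.1:** For $e=0,1$, let

$$T_e=\{\pm2^{-j}:j\ge0,\ j\equiv e\pmod2\}.$$

For $l=1,2,3$ and both signs, define on $[-1,1]\times Z$

$$g^\pm_{e,l}(t,z)=\inf_{\tau\in T_e}\Big(\tau^2-2\tau t\pm\frac{\tau^2z_l}{100}\Big).$$

These twelve functions are continuous and concave, and they vanish when $t=0$.

For $\tau\in T_e$, let $J_\tau=\{t\in[-1,1]:2/3\le t/\tau\le3/2\}$. Every other $\tau'\in T_e$ satisfies $\tau'/\tau\le1/4$ or $\tau'/\tau\ge4$. In both cases, for $t\in J_\tau$,

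$$(\tau'^2-2\tau't)-(\tau^2-2\tau t)=(\tau-\tau')(2t-\tau-\tau')\ge\frac{\tau^2+\tau'^2}{17}.$$

Since $|z_l|\le4$, the terms involving $z_l$ differ by at most $(\tau^2+\tau'^2)/25$. It follows that

$$g^\pm_{e,l}(t,z)=\tau^2-2\tau t\pm\frac{\tau^2z_l}{100}\qquad(t\in J_\tau).\tag{A.3}$$

The intervals $J_\tau$, for $\tau\in T_0\cup T_1$, cover $[-1,1]\setminus\{0\}$. Consecutive ones on each side of zero have overlapping interiors.

Let $G(t,z)\in R^{17}$ have as coordinates $t$, $-t$, the twelve functions $g^\pm_{e,l}$, and $f_0,f_1,f_2$. The set

$$X=G([-1,1]\times Z)-R_+^{17}$$

is closed and convex, and its admissible points are values of $G$.

The inequality $G(t',z')\ge G(t,z)$ forces $t'=t$. When $t\ne0$, it also forces $z'=z$, by (A.3). Thus $G(t,z)$ is admissible and determines $(t,z)$ whenever $t\ne0$. The point $G(0,z)$ is admissible exactly when $z$ is efficient for $f$.

Suppose that a concave admissible path joins $G(-1,z^0)$ to $G(1,z^0)$. Its first two coordinates are concave and sum to zero, so both are affine. We may therefore use $t$ as its parameter and write it as $G(t,z(t))$ for $t\ne0$.

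On each $J_\tau$, concavity for both signs in (A.3) makes every $z_l(t)$ affine. Because the intervals overlap, $z(t)$ is affine on $[-1,0)$ and on $(0,1]$. By continuity of the path, the two limits of $z(t)$ at zero are efficient and have the same outcome under $f$. By Lemma A.1 they are a single point $z^*$. Hence

$$z(t)=z^*+|t|(z^0-z^*).$$

Concavity of $f_i(z(t))$ at zero requires $\nabla f_i(z^*)\cdot(z^*-z^0)\ge0$ for $i=0,1,2$. This contradicts Lemma A.1. ■
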